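# Belief patterns with common evidence: an exact characterization for two decision-makers and two states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Bayesian decision-makers face the same evidence about a binary state. They read it in the same order and at the same cost, and each stops when further reading is not worthwhile. Vaccari (2024) showed, for evidence with two binary components, that their beliefs may then look polarized or biased. For any given priors and decision problems, this paper characterizes all joint distributions of the state and the two posteriors that can arise from some finite body of evidence and some processing costs. Three conditions are necessary and sufficient. Each posterior is calibrated. The belief obtained by pooling the two posteriors lies between them, once priors are accounted for. Finally, the extra information of whoever reads further satisfies an explicit incentive inequality. The distribution itself reveals this extra information, so the test requires no data on evidence, costs, or reading times.

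## 1 Introduction

People who are handed the same report often draw opposite conclusions from it. Vaccari (2024) offers an explanation that involves no bias. Reading is costly and its value depends on the reader's prior, so one person may stop at the headline while another continues. An observer who ignores the cost then sees what looks like polarization, confirmation bias, or underreaction. Vaccari establishes this for a signal with two symmetric binary components, and proposes using such a model as the benchmark against which actual beliefs are judged.

A benchmark is useful only if we know what it rules out. An observer rarely knows how readers divide a body of evidence or what each part costs them. If the two-component model is rejected, a longer or less symmetric signal might still explain the data. This paper asks which beliefs can be explained when the signal and the costs are left unrestricted. It answers the question for two states, two decision-makers, and finite signals. The decision problems are arbitrary, so the answer covers guessing the state as well as reporting a belief under a quadratic scoring rule.

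The first part of the paper studies when one decision-maker can stop while the other reads on. Comparing their willingness to pay is not enough. Costs paid in instalments depend on what the evidence turns out to say, so people with different priors expect different bills. Proposition 1 determines exactly how much this effect can achieve. One way of arranging the evidence is best for every decision problem, and the resulting condition is computed from a scalar differential equation.

The second part turns to observed beliefs. Suppose that the observer pools the two posteriors by Bayes' rule. Calibrated beliefs can come from reading common evidence to different depths if and only if the pooled belief always lies between them, after correcting for priors. Its position between them identifies the probability that each decision-maker read further (Proposition 3). Combining the two parts gives the main theorem, a necessary and sufficient test of costly processing.

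The test has several consequences. Informative, inconclusive beliefs drawn from conditionally independent sources always fail it. When both decision-makers guess the state and their priors differ, every pair of interior posteriors is possible unless the pessimist ends weakly above one half and the optimist weakly below. In that same problem, no fixed number of signal components generates all rational patterns.

This work is related to three literatures. The first explains disagreement by optimal learning. In Calvert (1985), Suen (2004), and Nimark and Sundaresan (2019), decision-makers choose their sources. Here, as in Vaccari (2024), they choose only how far to read, which is the stopping problem of Wald (1947). Caplin and Dean (2015) give a test of costly information acquisition for one decision-maker, and Morris and Strack (2019) study the posterior distributions that one decision-maker can reach by sequential sampling. The restrictions below concern the joint beliefs of two.

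The second literature studies feasible joint beliefs without incentive constraints (Dawid, DeGroot, and Mortera, 1995; Arieli, Babichenko, Sandomirskiy, and Tamuz, 2021). When the state is observed, Bayesian updating imposes only calibration (Arieli, Babichenko, and Sandomirskiy, 2023). The theorem identifies what common evidence and optimal stopping add. Brooks, Frankel, and Kamenica (2024) compare signals when one fixed party is better informed, whereas here that party is random and unobserved. Satopää (2017) shows that, with finite information, a Bayesian pool cannot always lie strictly between disagreeing forecasts, and gives an example in which it lies weakly between them. Proposition 3 characterizes the weak case for two forecasts of a binary state.

The third literature supplies two ideas used in the proofs. Babaioff, Kleinberg, and Paes Leme (2012) show that a seller of information can gain by alternating payments and partial disclosures when buyers hold different beliefs. The belief process used below, which drifts one way until a single jump ends it, comes from the embedding of Perkins (1986). Kahalé (2016) and Hobson and Klimmek (2012) use such processes to bound the prices of variance swaps, and Lemma 1 is an inequality of the same kind. What is new here is that this process settles the incentive constraints of both readers at once, which leads to the characterization.

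### 1.1 An introductory example

Two decision-makers, $L$ and $H$, each receive $1$ for correctly guessing whether the state is $A$ or $B$. Their priors on $A$ are $p^L=1/3$ and $p^H=7/10$. An observer finds that $L$ never changes her belief, while $H$ always learns the state. Can this be rational if they have the same evidence and the same costs?

It cannot if the evidence comes in one piece. Learning the state is worth $1/3$ to $L$ and only $3/10$ to $H$, so any cost that deters $L$ also deters $H$.

Now divide the evidence in two. The first piece costs $1/6$. In state $A$ it contains a proof of $A$ with probability $1/2$, and otherwise it is blank. The second piece costs $1/5$ and reveals the state. For $L$, the first piece alone is worth exactly its cost. Reading until she knows the state has expected cost $\frac16+\frac56\cdot\frac15=\frac13$, again exactly its value. She has no reason to start. Decision-maker $H$ thinks an early proof more likely. Her expected cost is $\frac16+\frac{13}{20}\cdot\frac15=\frac{89}{300}$, which is below $\frac3{10}$. After a blank her belief is $7/13$, and she still wants the second piece.

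The observed pattern is therefore rational, although the person who reads values the information less. There is a limit, however. With $p^L=1/3<p^H$, Proposition 2 shows that some arrangement of evidence and costs produces this pattern if and only if $p^H$ is below a threshold of about $0.759$.

## 2 The model

### 2.1 Set-up

The state is $\omega\in\{A,B\}$. Decision-makers $L$ and $H$ have priors $0<p^L\le p^H<1$ on $A$. Throughout, $k$ denotes one of them and $l$ the other. Decision-maker $k$ chooses an action $s$ from a compact set $S_k$ and obtains utility $u_k(s,\omega)$, continuous in $s$. In the *guessing problem*, both have $S_k=\{A,B\}$ and $u_k(s,\omega)=\mathbf 1\{s=\omega\}$.

Both have access to the same realization of a signal $\sigma=(\sigma_1,\dots,\sigma_N)$. The signal takes finitely many values, and they agree on its distribution in each state. Both observe $\sigma_1$ for free. After a history $h=(\sigma_1,\dots,\sigma_n)$ with $n<N$, a decision-maker either stops and acts, or pays $c(h)\ge0$ to observe $\sigma_{n+1}$. A signal together with a cost function is an *environment*.

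Each decision-maker maximizes expected utility net of costs, and stops when indifferent. Neither observes the other. Let $\tau_k$ be the number of components that $k$ reads, and $q^k$ her final posterior on $A$.

**Definition 1.** A *belief pattern* is a pair $(\mu_A,\mu_B)$ of finitely supported distributions on $[0,1]^2$. Given the priors and decision problems, it is *rationalizable* if there is an environment in which $(q^L,q^H)$ has distribution $\mu_\omega$ in each state $\omega$.

The following notation treats the two decision-makers symmetrically. Let $P^k$ and $\mathbb E^k$ denote probability and expectation under $k$'s prior. Put $\omega_L=A$ and $\omega_H=B$, so that $\omega_k$ is the state about which $k$ is the more skeptical. The *$k$-belief* after an event is the conditional probability of $\omega_k$ under $P^k$. Define

$$
\kappa=\frac{p^H(1-p^L)}{p^L(1-p^H)}\ge1,\qquad \lambda(x)=1+(\kappa-1)x,\qquad \varphi(x)=\frac{\kappa x}{\lambda(x)}.
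$$

Information that leads to $k$-belief $x$ leads $l$ to assign probability $\varphi(x)$ to $\omega_k$ (see Alonso and Câmara, 2016).

### 2.2 Discussion of the model

Vaccari's model is the guessing problem with two symmetric, conditionally independent binary components. Here the components may be numerous, asymmetric, and correlated, and the cost of the next one may depend on what has been read. Three restrictions are retained. The order of the components is fixed, both decision-makers face the same costs, and each cost is known before it is paid. Costs that differ by a known factor can be absorbed into the utilities.

A belief pattern is what an observer would learn by recording both posteriors and the true state over many independent questions. The observer knows the priors and payoffs but not the environment. A pattern that fails the test below therefore cannot be rescued by any assumption about the signal or the cost function. A pattern that passes may still be inconsistent with a particular signal.

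## 3 Incentives for information processing

This section considers a point at which $k$ stops and $l$ continues. Define the convex functions

$$
f(x)=\max_{s\in S_k}\{x\,u_k(s,\omega_k)+(1-x)u_k(s,\omega_l)\},\qquad
g(x)=\max_{s\in S_l}\{\kappa x\,u_l(s,\omega_k)+(1-x)u_l(s,\omega_l)\}.
$$

At $k$-belief $x$, acting immediately is worth $f(x)$ to $k$ and $g(x)/\lambda(x)$ to $l$.

### 3.1 Gradual disclosure

A *spread of $x$* is a nonzero, nonnegative, finitely supported measure $\nu$ on $[0,1]\setminus\{x\}$ with $\int(y-x)\,d\nu=0$. It describes information that moves the $k$-belief away from $x$. Let $\underline y$ be the lowest point of its support.

For $t\in[0,x]$, construct a measure $\eta_t\le\nu$ as follows. Take all the mass of $\nu$ strictly below $t$. Then add mass from $(x,1]$, starting with the highest points, until

$$\int(y-t)\,d\eta_t=0 .$$

There is enough mass above $x$ to do this, because $\nu$ has mean $x$. The measures $\eta_t$ increase with $t$, vanish for $t\le\underline y$, and satisfy $\eta_x=\nu$.

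These measures describe a way of disclosing $\nu$ as $t$ falls from $x$. Outcomes are announced as they leave $\eta_t$, so on each side of $x$ the moderate outcomes come first and the extreme ones last. As long as nothing has been announced, the $k$-belief is $t$. For a continuous convex function $v$, the value of the information still undisclosed is

$$R_v(t)=\int\big[v(y)-v(t)\big]\,d\eta_t(y).$$

No other way of disclosing $\nu$ leaves more value undisclosed when the belief first falls to $t$ or below. This is the second part of the next lemma.

**Lemma 1.** *Let $\nu$ be a spread of $x$ and let $v$ be continuous and convex on $[0,1]$.*

*(i) $R_v$ is continuous, nondecreasing, and zero on $[0,\underline y]$. It is either identically zero or strictly positive on $(\underline y,x]$.*

*(ii) Let $t\in[0,x]$. Let $\xi$ and $Y$ be $[0,1]$-valued random variables on an event $E$, with $\mathbb E[Y-\xi;E]=0$ and $P(E,\,Y=y)=\nu(y)$ for all $y\ne x$. If $\xi=Y$ whenever $\xi>t$, then $\mathbb E[v(Y)-v(\xi);E]\le R_v(t)$.*

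### 3.2 Paying for information in instalments

Given a spread $\nu$ of $x$, let $I$ be the solution on $[0,x]$ of

$$
I'(t)=\min\left\{R_f(t),\ \frac{R_g(t)+(\kappa-1)I(t)}{\lambda(t)}\right\},\qquad I(0)=0. \tag{1}
$$

The right-hand side is continuous in $t$ and Lipschitz in $I$, so the solution exists and is unique.

**Definition 2.** The spread $\nu$ is *sustainable for $k$* if

$$\lambda(x)R_f(x)<R_g(x)+(\kappa-1)I(x). \tag{2}$$

Rescaling $\nu$ does not affect this condition. When $\nu$ is a probability measure, $R_f(x)$ is $k$'s willingness to pay for it and $R_g(x)/\lambda(x)$ is $l$'s. Without its last term, (2) would simply compare the two.

The last term is the gain from postponing costs to histories that $l$ considers relatively unlikely. Postponement is limited in two ways. If too much is postponed, $k$ reads the cheap early part and then quits. If too much remains to be paid at some point, $l$ quits there. These limits are the two arguments of the minimum in (1).

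**Proposition 1.** *(i) In any environment, suppose that the event $E$ on which $k$ stops with $k$-belief $x$ and $l$ continues has positive probability. Let $Y$ be the $k$-belief at the history where $l$ stops. Then $\nu(y)=P^k(E,\,Y=y)$, for $y\neq x$, is a spread of $x$ that is sustainable for $k$.*

*(ii) Let $\nu$ be a spread of $x$ that is sustainable for $k$. For every sufficiently small $c>0$, a history with $k$-belief $x$ can be followed by finitely many components, each costing $c$, so that $k$ stops immediately, $l$ continues, and $Y$ has distribution proportional to $\nu$.*

In the guessing problem the differential equation can be dispensed with. Call $\nu$ *fully revealing* if its support is $\{0,1\}$, and put $J(x)=x+(1-x)\ln(1-x)$.

**Proposition 2.** *Consider the guessing problem with $p^L<p^H$. A spread of $x$ is sustainable if and only if*

$$\lambda(x)R_f(x)<R_g(x)+(\kappa-1)\int_0^xR_f(t)\,dt. \tag{3}$$

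*This requires $x<1/2$. A fully revealing spread is sustainable if and only if $(\kappa-1)J(x)<1-2x$.*

For $x=p^L=1/3$, the last condition is $\kappa<6.289\ldots$, which gives the threshold in Section 1.1.

As a second illustration, suppose that both decision-makers report a probability and have utility $-(s-\mathbf 1\{\omega=A\})^2$. For a fully revealing probability measure, $R_f(t)=(1-x)t$ and $R_g(t)=(1-x)\kappa t/\lambda(t)$. Hence $I(t)\le(1-x)t^2/2$, with equality as long as $\lambda(t)[1+\lambda(t)]\le2\kappa$. Condition (2) becomes $\lambda(x)[1+\lambda(x)]<2\kappa$.

## 4 Analysis of belief patterns

Proposition 1 is stated in terms of who stops first, which the observer does not see. This section recovers that information from the belief pattern and then states the characterization.

### 4.1 Additional definitions and intermediate results

A belief pattern and a prior determine a joint distribution of $(\omega,q^L,q^H)$, again denoted by $P^k$. Three random variables are needed:

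- $X_k$ is $k$'s posterior on $\omega_k$. Thus $X_L=q^L$ and $X_H=1-q^H$.
- $Y_k$ is $l$'s posterior on $\omega_k$, translated to $k$'s prior. Thus $Y_L=\varphi^{-1}(q^H)$ and $Y_H=\varphi^{-1}(1-q^L)$.
- $\Pi_k=P^k(\omega_k\mid q^L,q^H)$ is the *pooled belief*.

The decreasing map $1-\varphi$ sends $(X_L,Y_L,\Pi_L)$ to $(Y_H,X_H,\Pi_H)$.

**Definition 3.** A pattern is *calibrated* if $P^k(\omega_k\mid X_k)=X_k$ for both $k$. It satisfies *betweenness* if $\min\{X_k,Y_k\}\le\Pi_k\le\max\{X_k,Y_k\}$ with probability one, for one and hence both $k$. Its *residuals* are the measures

$$
\nu^k_x(y)=P^k(X_k=x,\,Y_k=y)\,\frac{\Pi_k(x,y)-x}{y-x},\qquad y\ne x, \tag{4}
$$

where $\Pi_k(x,y)$ is the value of $\Pi_k$ when $(X_k,Y_k)=(x,y)$.

The fraction in (4) measures how far $k$ would move toward $l$'s opinion on hearing it. The next result sets incentives aside. A *stopping rule* is any rule, optimal or not, that decides when to stop from the components read so far.

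**Proposition 3.** *A pattern is generated by Bayesian updating from some signal and some pair of stopping rules if and only if it is calibrated and satisfies betweenness. In that case every nonzero residual $\nu^k_x$ is a spread of $x$. Moreover, any signal and stopping rules that generate the pattern satisfy*

$$P^k(\tau_k<\tau_l,\ X_k=x,\ Y_k=y)=\nu^k_x(y)\qquad\text{for all }y\neq x. \tag{5}$$

Differences in depth can therefore be distinguished from the use of independent sources. Two independent favorable reports reinforce each other, while two readings of the same report do not.

**Corollary 1.** *Suppose that $q^L$ and $q^H$ lie in $(0,1)$, that neither is constant, and that they are independent conditional on the state. Then no signal and stopping rules generate the pattern.*

Common evidence also restricts beliefs when the state is not recorded.

**Corollary 2.** *A finitely supported distribution of $(X,Y)$ on $[0,1]^2$ is the $P^L$-distribution of $(X_L,Y_L)$ for some signal and stopping rules if and only if $\mathbb EX=\mathbb EY=p^L$ and, for all sets $F,G\subseteq[0,1]$,*

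$$
\mathbb E\big[(X-Y)^+;\ X\in F\text{ and }Y\in G\big]\ \le\ \mathbb E\big[(Y-X)^+;\ X\in F\text{ or }Y\in G\big].
$$

### 4.2 Rationalizable belief patterns

**Theorem.** *Fix priors $0<p^L\le p^H<1$ and two decision problems as in Section 2.1. For a belief pattern, the following are equivalent.*

*(a) The pattern is rationalizable.*

*(b) The pattern is calibrated, it satisfies betweenness, and for both $k$ every nonzero residual $\nu^k_x$ is sustainable for $k$.*

*(c) For every sufficiently small $c>0$, the pattern is generated by optimal behavior in some environment where each component after the first costs $c$.*

Each condition in (b) tests one layer of the explanation. Calibration tests Bayesian updating. Betweenness tests whether the two decision-makers could have read the same evidence in the same order. Sustainability tests whether their stopping decisions could both be optimal at common costs, and it is the only condition that involves payoffs. It amounts to at most one inequality for each value taken by each decision-maker's posterior.

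The equivalence of (a) and (c) shows that history-dependent costs add no explanatory power when the length of the signal is unrestricted. An expensive component can be replaced by a long stretch of cheap ones.

### 4.3 Belief polarization in the guessing problem

**Proposition 4.** *Consider the guessing problem with $p^L<p^H$.*

*(i) In every rationalizable pattern, $\Pi_k=X_k$ whenever $X_k\ge1/2$.*

*(ii) A pair $(q^L,q^H)\in(0,1)^2$ has positive probability in some rationalizable pattern if and only if $q^L<1/2$ or $q^H>1/2$.*

By part (i), a decision-maker who ends up favoring the state about which she was the more skeptical has nothing to learn from the other's opinion. By part (ii), a single pair of interior posteriors refutes the model only when $q^H\le1/2\le q^L$. Polarization in the direction of the priors is possible at any size, so it can be tested only through its frequency and its relation to the state.

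Part (ii) also allows beliefs to polarize while changing order. Lemma 4 of Vaccari (2024, November version) excludes this, but it occurs in the two-component model too. Take precisions $3/5$ and $4/5$, cost $1/10$, and priors $1/5$ and $1/4$. After a first component favoring $A$, the beliefs are $3/11$ and $1/3$. The second component is worth $4/55$ to $L$ and $2/15$ to $H$, so only $H$ reads it. If it favors $B$, her posterior is $1/9$. The two beliefs have moved in opposite directions, and their distance has grown from $1/20$ to $16/99$.

The last result shows that the theorem could not have been obtained from signals of any fixed length.

**Proposition 5.** *Consider the guessing problem with $p^L<p^H$. For every $N\ge2$, some rationalizable pattern is not generated by optimal behavior in any environment with at most $N$ components.*

## 5 Concluding remarks

Costly processing of common evidence is a refutable explanation of disagreement, even when nothing is known about the evidence or the costs. With two states, two decision-makers, and finite signals, its implications for joint beliefs are exactly calibration, betweenness, and sustainability. The first two can be checked without knowing payoffs. The third determines when optimal behavior can account for one person reading what another ignores.

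In a larger group, the conditions are necessary for every pair of members. This paper does not establish sufficient conditions for three or more decision-makers. It also leaves open the cases of more than two states and of readers who choose the order of the components.

## A Appendix

### A.1 Bayesian updating

Fix $k$. Let $x_n$ be the $k$-belief after $n$ components and let $c_n=c(\sigma_1,\dots,\sigma_n)$. Under $P^k$, the sequence $(x_n)$ is a martingale. The density of $P^l$ with respect to $P^k$ is proportional to $\kappa$ in state $\omega_k$ and to $1$ in state $\omega_l$. Given $n$ components, its expectation is proportional to $\lambda(x_n)$. Up to a positive constant, the payoffs of $k$ and $l$ from a stopping rule $\tau$ are therefore

$$
\mathbb E^k\Big[f(x_\tau)-\sum_{1\le n<\tau}c_n\Big]
\qquad\text{and}\qquad
\mathbb E^k\Big[g(x_\tau)-\sum_{1\le n<\tau}\lambda(x_n)c_n\Big]. \tag{6}
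$$

The same expressions rank continuation plans after any history.

For a nonnegative, nondecreasing function $C$, define

$$\Lambda[C](t)=\lambda(t)C(t)-(\kappa-1)\int_0^tC(u)\,du .$$

This operator is linear. Since $\int_t^{t'}C\le(t'-t)C(t')$ for $t\le t'$,

$$\Lambda[C]\ge C\quad\text{and}\quad \Lambda[C]\text{ is nondecreasing}. \tag{7}$$

### A.2 Proof of Lemma 1

(i) The quantity $\int(t-y)^+d\nu$ is continuous and nondecreasing in $t$. Each unit of mass at $y>x$ offsets $y-t$ of it, which is positive and decreasing in $t$. Hence $\eta_t(y)$ is continuous and nondecreasing in $t$ for $y>x$. An atom $y<x$ enters $\eta_t$ as $t$ passes $y$, when its contribution $v(y)-v(t)$ is zero. Thus $R_v$ is continuous.

Write $|\eta|$ for total mass and $\delta_t$ for a unit mass at $t$. For $t<t'$ with $\eta_{t'}\neq0$, the measure $\eta_{t'}-\eta_t+|\eta_t|\delta_t$ has mass $|\eta_{t'}|$ and mean $t'$. Jensen's inequality gives $R_v(t')\ge R_v(t)$.

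If $t>\underline y$, then $\eta_t$ puts mass on both extreme points of the support of $\nu$. Therefore $R_v(t)=0$ forces $v$ to be affine between those points, in which case $R_v\equiv0$.

(ii) Let $z>x$ be the lowest point above $x$ on which $\eta_t$ puts mass, with $z=1$ if $\eta_t=0$. Then $\eta_t$ agrees with $\nu$ outside $[t,z]$ and vanishes on $[t,z)$. Let $\psi$ be $v$ minus the affine function that agrees with $v$ at $t$ and $z$. By convexity, $\psi\le0$ on $[t,z]$, which contains $x$, and $\psi\ge0$ outside $(t,z)$.

If $\xi>t$, then $\psi(Y)-\psi(\xi)=0$. If $\xi\le t$, then $\psi(\xi)\ge0$. In both cases $\psi(Y)-\psi(\xi)\le\psi^+(Y)$. Since $\mathbb E[Y-\xi;E]=0$,

$$
\mathbb E[v(Y)-v(\xi);E]=\mathbb E[\psi(Y)-\psi(\xi);E]\le\int\psi^+d\nu=\int\psi\,d\eta_t=R_v(t).
$$

The last equality uses $\int(y-t)\,d\eta_t=0$. ∎

### A.3 Proof of Proposition 1

#### A.3.1 Necessity

All expectations in this part are under $P^k$ and restricted to $E$. By optional stopping, $\mathbb E[Y-x]=0$. Since $l$ strictly prefers to continue, $Y\neq x$ with positive probability. Hence $\nu$ is a spread of $x$.

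For $t\in[0,x]$, let $\rho_t$ be the first $n\in[\tau_k,\tau_l]$ with $x_n\le t$, and let $\rho_t=\tau_l$ if there is none. Note that $\rho_x=\tau_k$. Define

$$C(t)=\mathbb E\Big[\sum_{\rho_t\le n<\tau_l}c_n\Big].$$

This function is nonnegative and nondecreasing. Lemma 1(ii) applies with $\xi=x_{\rho_t}$.

*The incentives of $k$.* Instead of stopping, $k$ could read until $\tau_l$. This is not profitable, so $e:=C(x)-R_f(x)\ge0$. She could also read until $\rho_t$. This is not profitable either, so

$$
C(x)-C(t)\ \ge\ \mathbb E[f(x_{\rho_t})-f(x)]\ =\ R_f(x)-\mathbb E[f(Y)-f(x_{\rho_t})]\ \ge\ R_f(x)-R_f(t).
$$

Thus $\tilde C=(C-e)^+$ satisfies

$$\tilde C\le R_f,\qquad \tilde C(x)=R_f(x). \tag{8}$$

*The incentives of $l$.* Decision-maker $l$ could stop at $\rho_t$. By (6),

$$
\mathbb E\Big[\sum_{\rho_t\le n<\tau_l}\lambda(x_n)c_n\Big]\le\mathbb E[g(Y)-g(x_{\rho_t})]\le R_g(t), \tag{9}
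$$

and the first inequality is strict at $t=x$. For $\tau_k\le n<\tau_l$,

$$x_n\ \ge\ t-\int_0^t\mathbf 1\{x_n\le u\}\,du\ \ge\ t-\int_0^t\mathbf 1\{\rho_u\le n\}\,du .$$

Because $\rho_u\ge\rho_t$ for $u\le t$, the left-hand side of (9) is at least $\Lambda[C](t)$. The function $C-\tilde C=\min\{C,e\}$ is nonnegative and nondecreasing, so (7) gives $\Lambda[\tilde C]\le\Lambda[C]$. Therefore

$$\Lambda[\tilde C](t)\le R_g(t),\qquad\text{strictly at }t=x. \tag{10}$$

*Comparison with (1).* Put $K(t)=\int_0^t\tilde C$. By (8) and (10), almost everywhere,

$$K'(t)\le\min\left\{R_f(t),\ \frac{R_g(t)+(\kappa-1)K(t)}{\lambda(t)}\right\}.$$

Subtracting (1) gives $(K-I)'\le(\kappa-1)(K-I)^+$, so $K\le I$ by Gronwall's inequality. Using (8) and (10) at $t=x$,

$$\lambda(x)R_f(x)<R_g(x)+(\kappa-1)K(x)\le R_g(x)+(\kappa-1)I(x).$$

This is (2). ∎

#### A.3.2 Sufficiency

Normalize $\nu$ to be a probability measure. If $R_g\equiv0$, then $I\equiv0$ and (2) fails. By Lemma 1(i), $R_g$ is therefore strictly positive on $(\underline y,x]$.

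*Step 1: the payments.* For an integer $m$, let $\Delta=(x-\underline y)/m$ and $t_j=\underline y+j\Delta$. Starting from $I_0=0$, define

$$
C_j=\min\left\{R_f(t_j),\ \frac{R_g(t_j)+(\kappa-1)I_j}{\lambda(t_j)}\right\},\qquad I_{j+1}=I_j+\Delta C_j .
$$

Since $I(\underline y)=0$, this is Euler's method for (1), and $I_m\to I(x)$ as $m\to\infty$. Fix $m$ large enough that (2) holds with $I_m$ in place of $I(x)$. Then $C_0=0$ and $C_m=R_f(x)$.

The sequence $(C_j)$ is nondecreasing. Indeed, $C_j\le R_f(t_{j+1})$, and

$$\lambda(t_{j+1})C_j=\lambda(t_j)C_j+(\kappa-1)\Delta C_j\le R_g(t_{j+1})+(\kappa-1)I_{j+1}.$$

Put $b_j=C_j-C_{j-1}\ge0$ for $1\le j\le m$. Summation by parts gives $\sum_{i\le j}\lambda(t_i)b_i=\lambda(t_j)C_j-(\kappa-1)I_j$. Hence

$$\sum_{i>j}b_i\ \ge\ R_f(x)-R_f(t_j)\qquad(0\le j<m), \tag{11}$$

$$\sum_{i\le j}\lambda(t_i)b_i\ \le\ R_g(t_j)\qquad(1\le j\le m), \tag{12}$$

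and (12) is strict for $j=m$.

Move a small common fraction of each $b_i$ with $i<m$ to $b_m$. This preserves (11). Since $R_g(t_j)>0$ for $j\ge1$, it makes every inequality in (12) strict. Both properties survive small increases in the $b_j$. For every sufficiently small $c>0$, we can therefore round up so that $b_j=n_j\,c\,|\eta_{t_j}|$ with positive integers $n_j$.

*Step 2: the evidence.* Under $P^k$, draw $y$ from $\nu$ and let the state be $\omega_k$ with probability $y$. This is consistent with $k$-belief $x$. Given $y$, and independently of the state, draw $D\in\{1,\dots,m\}$ with

$$P^k(D\le j\mid y)=\eta_{t_j}(y)/\nu(y).$$

Arrange the components in stages, read in the order $m,m-1,\dots,1$. Stage $j$ has $n_j$ components. All components are blank except the last one of stage $D$, which displays $y$.

Stage $j$ is reached without news with probability $|\eta_{t_j}|$, and the $k$-belief is then $t_j$. Once $y$ is displayed, the $k$-belief is $y$ and nothing more can be learned.

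*Step 3: optimal behavior.* Quitting within a stage is worse than quitting at its start, and reading after $y$ is displayed is useless. The only plans that $k$ needs to consider are to read stages $m,\dots,j+1$ for some $j$, stopping earlier if $y$ appears. Such a plan gains $R_f(x)-R_f(t_j)$ and has expected cost $\sum_{i>j}b_i$. By (11), $k$ stops immediately.

Consider $l$ at the start of stage $j$ with no news. In the units of (6), reading until $y$ appears gains $R_g(t_j)$ and costs $\sum_{i\le j}\lambda(t_i)b_i$. By the strict form of (12), she continues. Within the stage the gain is unchanged and the remaining cost is smaller, so she continues there too. She stops exactly when $y$ appears. ∎

### A.4 Proof of Proposition 2

Here $f(y)=\max\{y,1-y\}$ and $g(y)=\max\{\kappa y,1-y\}$. The kink of $g$ is at $r=1/(1+\kappa)<1/2$. Condition (3) reads $\Lambda[R_f](x)<R_g(x)$. It is necessary because $I(x)\le\int_0^xR_f$.

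Conversely, assume (3). It suffices to show that $\Lambda[R_f]\le R_g$ on $[0,x]$, because then $t\mapsto\int_0^tR_f$ solves (1).

If $t\le r$, then

$$R_f(t)=\int(2y-1)^+d\eta_t,\qquad R_g(t)=\int\big((\kappa+1)y-1\big)^+d\eta_t .$$

For $y>1/2$ we have $(\kappa+1)y-1=(2y-1)+(\kappa-1)y\ge\lambda(t)(2y-1)$. Hence $R_g(t)\ge\lambda(t)R_f(t)\ge\Lambda[R_f](t)$.

If $r<t\le x$, then $\eta_t$ contains all the mass of $\nu$ below $r$. By (3) and (7),

$$R_g(t)=\int\big(1-(\kappa+1)y\big)^+d\nu=R_g(x)>\Lambda[R_f](x)\ge\Lambda[R_f](t).$$

This proves the equivalence.

If $x\ge1/2$, then $\Lambda[R_f](x)\ge R_f(x)=\int(1-2y)^+d\nu\ge R_g(x)$, so (3) fails.

Finally, let $\nu$ be a fully revealing probability measure with $x<1/2$. For $t>0$, the measure $\eta_t$ has mass $1-x$ at $0$ and mass $(1-x)t/(1-t)$ at $1$. The latter mass equals $R_f(t)$. Integration gives $\Lambda[R_f](x)=x+(\kappa-1)J(x)$, while $R_g(x)=\min\{\kappa x,1-x\}$. Since $0<J(x)<x$, condition (3) reduces to $(\kappa-1)J(x)<1-2x$. This inequality also fails for $x\ge1/2$. ∎

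### A.5 Belief patterns

#### A.5.1 Proof of Proposition 3

*Necessity.* Bayesian posteriors are calibrated. Fix a value $(x,y)$ of $(X_k,Y_k)$ that has positive probability, and divide the event on which it occurs into two parts.

The part where $\tau_k<\tau_l$ is a union of histories at which $l$ stops, each with $k$-belief $y$. The part where $\tau_k\ge\tau_l$ is a union of histories at which $k$ stops, each with $k$-belief $x$. If $w$ is the conditional $P^k$-probability of the first part, then

$$\Pi_k(x,y)=wy+(1-w)x. \tag{13}$$

This proves betweenness and (5).

*Sufficiency.* By betweenness, the residuals are nonnegative and $\Pi_k=X_k$ whenever $X_k=Y_k$. Calibration then gives

$$\int(y-x)\,d\nu^k_x=\mathbb E^k[\Pi_k-x;\ X_k=x]=0 .$$

So each nonzero residual is a spread of $x$.

Attach a random label in $\{0,L,H\}$ to $(\omega,q^L,q^H)$, indicating who is to stop first. If $X_L=Y_L$, the label is $0$. If $(X_L,Y_L)=(x,y)$ with $x\ne y$, let $w\in[0,1]$ solve (13) for $k=L$. Conditional on this pair, assign the following $P^L$-probabilities:

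| | state $A$ | state $B$ |
|---|---|---|
| label $L$ | $wy$ | $w(1-y)$ |
| label $H$ | $(1-w)x$ | $(1-w)(1-x)$ |

By (13), this leaves the pattern unchanged. Given the pair, the $k$-belief is $Y_k$ under label $k$ and $X_k$ under label $l$. For $k=L$ this holds by construction, and for $k=H$ it follows by applying $1-\varphi$. The computation in (13) now shows, for both $k$, that

$$P^k(\text{label }k,\ X_k=x,\ Y_k=y)=\nu^k_x(y).$$

Let $\sigma_1$ display the label, together with $X_k$ if the label is $k$, and together with the pair if the label is $0$. Let $\sigma_2$ display the pair. Under label $0$, both stop after $\sigma_1$. Under label $k$, only $l$ reads $\sigma_2$.

After $\sigma_1=(k,x)$, the $k$-belief is the mean of $\nu^k_x$, which is $x$. After $\sigma_2$ it is $Y_k$. Under label $0$ it is $\Pi_k=X_k=Y_k$. Both decision-makers thus end with the prescribed posteriors. ∎

#### A.5.2 Proofs of Corollaries 1 and 2

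For Corollary 1, suppose that the pattern is calibrated. Each posterior then has a realization whose likelihood ratio in favor of $A$ is finite and greater than one. By conditional independence, these realizations occur together with positive probability, and their joint likelihood ratio is the product of the two. At that pair $\Pi_L>\max\{X_L,Y_L\}$, so betweenness fails. ∎

For Corollary 2, the condition on the means is clearly necessary, so assume it. By Proposition 3, we need a function $\pi(x,y)$, lying between $x$ and $y$, with $\mathbb E[\pi\mid X]=X$ and $\mathbb E[\pi\mid Y]=Y$. Put $a(x,y)=P(x,y)\,[\pi(x,y)-\min\{x,y\}]$. The requirements become $0\le a(x,y)\le P(x,y)|x-y|$ and

$$
\sum_ya(x,y)=\mathbb E[(X-Y)^+;X=x],\qquad \sum_xa(x,y)=\mathbb E[(Y-X)^+;Y=y].
$$

This is a transportation problem with capacities, in which total supply equals total demand. By the max-flow min-cut theorem, it is feasible if and only if, for all $F$ and $G$,

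$$
\mathbb E[(X-Y)^+;X\in F]\le\mathbb E[(Y-X)^+;Y\in G]+\mathbb E[\,|X-Y|;X\in F,\,Y\notin G].
$$

Subtracting $\mathbb E[(X-Y)^+;X\in F,\,Y\notin G]$ from both sides gives the stated inequality. ∎

#### A.5.3 Proof of the Theorem

*(a) implies (b).* Proposition 3 gives calibration and betweenness. By (5), each nonzero residual is the measure described in Proposition 1(i), and is therefore sustainable.

*(b) implies (c).* Use the first component constructed in Section A.5.1. After label $0$, make all later components blank. After $\sigma_1=(k,x)$, attach the components that Proposition 1(ii) provides for $\nu^k_x$. There are finitely many residuals, so every sufficiently small $c$ works for all of them. Add blank components at the end so that all branches have the same length.

After label $0$, both decision-makers stop. After $(k,x)$, decision-maker $k$ stops, and $l$ reaches $k$-belief $y$ with probability proportional to $\nu^k_x(y)$. The state is then $\omega_k$ with $P^k$-probability $y$. The joint distribution of the state and the posteriors is thus the same as in Section A.5.1.

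*(c) implies (a)* by definition. ∎

#### A.5.4 Proof of Proposition 4

(i) By the Theorem and Proposition 2, $\nu^k_x=0$ for $x\ge1/2$. The claim follows from (4) when $Y_k\ne X_k$, and from betweenness otherwise.

(ii) Suppose that $q^L\ge1/2\ge q^H$. Part (i) gives $\Pi_L=X_L$ and $\Pi_H=X_H$, and the latter is equivalent to $\Pi_L=Y_L$. This is impossible, since $Y_L=\varphi^{-1}(q^H)<1/2\le X_L$.

Otherwise, the given pair has $x=X_k\in(0,1/2)$ for some $k$. Let $y=Y_k$. For small $\varepsilon>0$, choose a first component that produces $k$-belief $x$ with probability $\varepsilon$, and otherwise produces the $k$-belief

$$x'=\frac{P^k(\omega_k)-\varepsilon x}{1-\varepsilon}.$$

If $y=x$, this component alone generates the pair.

If $y\ne x$, take a spread of $x$ supported on $\{0,1/2\}$. It satisfies $R_f(x)=0<R_g(x)$. Add a small multiple of a spread of $x$ that puts mass on $y$. The inequality $\lambda(x)R_f(x)<R_g(x)$ persists, so the sum is sustainable. Attach the components of Proposition 1(ii) to the first realization of $\sigma_1$, and blanks to the second. ∎

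#### A.5.5 Proof of Proposition 5

The function $J$ is increasing with $J(0)=0$, so $(\kappa-1)J(x)=1-2x$ has a unique root $x^*\in(0,1/2)$. Choose $x\in(0,x^*)$ with $x\ne p^L$. Take $k=L$ and the first component from Section A.5.4. After belief $x$, let $L$ stop and let $H$ learn the state. After belief $x'\neq x$, let both stop. By Propositions 1 and 2, this pattern is rationalizable.

Suppose that an environment with at most $N$ components generates it. Work under $P^L$, conditional on $E=\{\tau_L<\tau_H,\ X_L=x\}$. By (5), this event has positive probability, and on it $Y_L$ equals $1$ with probability $x$ and $0$ otherwise.

For $t<x$, define $\rho_t$ as in Section A.3.1. The belief $x_{\rho_t}$ is either equal to $1$ or at most $t$. Let $\alpha(t)=P(x_{\rho_t}=1)$ and $O(t)=\mathbb E[(t-x_{\rho_t})^+]$. Optional stopping gives $x=\alpha(t)+t[1-\alpha(t)]-O(t)$, and hence

$$\alpha(t)\ge\frac{x-t}{1-t}+O(t).$$

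Reading until $\rho_t$ would gain $\alpha(t)$ for $L$, and $x_n>t$ at every history where she would pay. Since she stops, $\mathbb E\big[\sum_n c_n\mathbf 1\{x_n>t\}\big]\ge\alpha(t)$, where sums run over $\tau_L\le n<\tau_H$. Integrating over $t\in[0,x)$ gives

$$\mathbb E\Big[\sum_nx_nc_n\Big]\ge J(x)+\int_0^xO(t)\,dt .$$

With probability $1-x$, the running minimum of the belief falls from $x$ to $0$ in at most $N-1$ drops. If their sizes are $d_i$, then on such a path

$$\int_0^x(t-x_{\rho_t})^+dt=\frac12\sum_id_i^2\ge\frac{x^2}{2(N-1)}.$$

We also have $\mathbb E[\sum_nc_n]\ge x$, because $L$ declines to read until $\tau_H$. Since $H$ continues, (6) gives $\mathbb E[\sum_n\lambda(x_n)c_n]<1-x$. Combining these inequalities,

$$(\kappa-1)\left[J(x)+\frac{(1-x)x^2}{2(N-1)}\right]<1-2x .$$

This fails when $x$ is sufficiently close to $x^*$. ∎
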